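# Extreme Points of Stationary Infinite Network Flow Problems with One Irrational Capacity per Period

Claude

*Autonomous unpublished manuscript*

## Abstract

Romeijn, Sharma and Smith proved that infinite network flow problems with integer data have integral extreme points that can be recognized from their free arcs. In a stationary problem with such data, the first-period decisions that occur in extreme points therefore form a finite, computable list. We show that one irrational capacity per period can make this set as complicated as its definition allows. We construct a stationary single-commodity network in which one arc per period has capacity $1+\alpha$ and all other data are integers. For every irrational $\alpha\in(0,1)$, the first-period decision vectors of its extreme points form a non-Borel set. When the capacity is $\sqrt2$, membership of rational vectors in this set is $\Sigma^1_1$-complete, and in particular undecidable.

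We also study nonstationary capacitated lot-sizing. With real demands and unbounded integer capacities, every analytic subset of $[0,1]$ containing 0 and 1 is the set of first production quantities of the extreme plans of some instance. Among instances with rational data, no Borel condition is necessary and sufficient for the free arc characterization to hold.

## 1 Introduction

A planner with an infinite horizon has to commit only to the first period's decision. If the problem is a network flow problem with finite capacities and a continuous concave cost, some extreme point is optimal. It is then natural to ask which first decisions occur in extreme points. Over a finite horizon, lists of such candidates underlie dynamic programming algorithms such as that of Florian and Klein [4].

Romeijn, Sharma and Smith [14] studied extreme points in countable networks with finite degrees. For arbitrary real data they gave a characterization by infima over finite cuts. Under a non-vanishing support assumption they reduced it to the absence of cycles and doubly infinite paths of free arcs. They also showed that integer data give integral extreme points, so that the assumption holds. Later work treats countably infinite linear programs (Ghate and Smith [5]), simplex methods for infinite networks [15, 16], and extreme flows on measurable spaces (Yu, Zhang and Zhou [17]). The examples in [14] show that the simple characterization can fail. To our knowledge, no lower bound was known on the complexity of the extreme first decisions when it does.

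Stationary problems, in which one finite network is repeated in every period, might be expected to behave well. Orlin solved a stationary flow problem with convex average costs in polynomial time [12], and showed that periodic versions of many NP-complete problems are PSPACE-complete [13]. Ahmed, He, Li and Nemhauser [1] found polynomial algorithms for several finite-horizon concave cost problems with a fixed number of echelons and of distinct capacities.

Our main example is a stationary network with 28 arcs between consecutive periods. All its data are integers, except for one capacity $1+\alpha$ in each period, where $0<\alpha<1$. Its set of extreme first decisions is finite for every rational $\alpha$ and is not Borel for any irrational $\alpha$. More generally, every effectively analytic subset of $(0,1)$ occurs as a line section of such a set, apart from the countably many points of $\mathbb Z+\alpha\mathbb Z$. This matches the general upper bound.

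Cross, Romeijn and Smith [3] showed that the extreme points of finite dimensional projections converge to the closure of the set of extreme points. In our example, no countable combination of unions, intersections and complements of closed approximating sets can recover the extreme first decisions themselves. The set of extreme flows remains Borel, unlike in the noncompact examples of Jayne and Rogers [7].

Two ideas are borrowed. Miller [9] used irrational constants to simulate counter machines in timed automata, and Harel [6] developed the use of recurring nondeterministic computations to prove $\Sigma^1_1$-hardness. A flow problem, however, has no discrete control and no acceptance condition. We obtain both from extremality. The absence of free cycles forces all-or-nothing shipments, and the condition at infinity in [14] acts as the acceptance condition. This requires inventories that never reach their bounds, so we also have to simulate counters without equality tests.

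Section 2 fixes notation. Section 3 proves the results on stationary networks, including an undecidability result for discounted concave costs. Section 4 treats the nonstationary lot-sizing model of [14], and Section 5 lists some open questions.

## 2 Notation and Definitions

### 2.1 Flows and extreme points

A *network* has countably many nodes, each of finite degree and with a real demand. Each arc $a$ has a finite capacity $u(a)>0$. A flow $x$ is *feasible* if $0\le x\le u$ and inflow minus outflow equals demand at every node. The feasible set is convex, and compact in the product topology. We allow parallel arcs, since subdividing an arc does not change the feasible set up to affine isomorphism.

The *slack* of an arc is $r(a)=\min\{x(a),u(a)-x(a)\}$, and the arc is *free* if its slack is positive. Cycles and paths need not follow the arc directions. A doubly infinite path is a *double ray*.

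A *perturbation* of $x$ is a vector $y$ that has equal inflow and outflow at every node and satisfies $|y(a)|\le r(a)$ for all $a$. Equivalently, $x+y$ and $x-y$ are both feasible. Thus $x$ is an extreme point if and only if its only perturbation is zero.

**Theorem 2.1** ([14, Lemma 3.2, Theorems 3.14 and 3.18, Corollary 3.19])

*(a) The free arcs of an extreme point contain no cycle.*

*(b) If all data are integers, every extreme point is integral, and a feasible flow is extreme if and only if its free arcs contain neither a cycle nor a double ray.*

We write $\{z\}$ for the fractional part of $z$ and $\|z\|$ for its distance to the nearest integer. The first $n$ terms of a sequence $\xi$ are denoted by $\xi|n$.

### 2.2 Stationary networks

A *stationary network* $G$ of *width* $w$ consists of a root node with a given supply and one copy of a finite network for each period $t=1,2,\dots$. Arcs within a period are *shipment arcs*. In addition, $w$ *inventory arcs* lead from each period to the next, with the same tails, heads and capacities at all times. Period 1 is entered by $w$ arcs with these same heads and capacities, all starting at the root.

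The *first decision* of a flow is the vector of flows on the $w$ arcs leaving the root. We write $E(G)\subseteq\mathbb R^w$ for the set of first decisions of extreme points.

### 2.3 Analytic sets

A set is *analytic* if it is a continuous image of a Borel subset of a complete separable metric space. It is $\Sigma^1_1$, or *effectively analytic*, if it is defined by existential quantifiers over reals or sequences, followed by an arithmetical formula. We use the following standard facts [8, 11].

- **(A1)** Every nonempty analytic set is a continuous image of $\mathbb N^{\mathbb N}$.
- **(A2)** For every $\Sigma^1_1$ set $S'\subseteq\{0,1\}^{\mathbb N}$ there is a computable predicate $R$ such that $\beta\in S'$ if and only if some $\gamma\in\mathbb N^{\mathbb N}$ satisfies $R(\beta|N,\gamma|N)$ for all $N\ge1$.
- **(A3)** Call a prefix-closed set of finite sequences of natural numbers a *tree*. The set of trees with an infinite branch is $\Sigma^1_1$. Its complement is not analytic, so neither set is Borel. The indices of computable trees with an infinite branch form a $\Sigma^1_1$-*complete* set: it is $\Sigma^1_1$, and every $\Sigma^1_1$ subset of $\mathbb N$ reduces to it computably.

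## 3 First Decisions of Extreme Point Flows

### 3.1 An upper bound, and the case of rational data

**Proposition 3.1** *Let $G$ be a stationary network.*

*(a) The set $E(G)$ is analytic. For a fixed underlying graph, "$v\in E(G)$" is a $\Sigma^1_1$ relation between $v$ and the data.*

*(b) If the data are rational, $E(G)$ is finite and can be computed from them.*

**Proof:** (a) A feasible flow $x$ fails to be extreme if and only if, for some arc $a$ and integer $k\ge1$, it has a perturbation with $y(a)\ge1/k$. By compactness, such a perturbation exists if and only if every finite subsystem of its defining constraints is solvable. By Fourier–Motzkin elimination, solvability of a finite subsystem amounts to a computable finite list of rational linear inequalities in the slacks. Hence extremality is an arithmetical property of $x$ and the data. One existential quantifier over $x$ now defines $E(G)$.

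(b) Scale the data to integers. By Theorem 2.1(b), extreme points are integral, so there are finitely many candidate first decisions. An integral flow is an infinite word over a finite alphabet, with one letter per period. A feasible one is extreme if and only if no nonempty set of free arcs meets every node in zero or two arcs. This condition, feasibility, and the value of the first decision are all expressible in the monadic second-order logic of infinite words. Satisfiability in that logic is decidable by Büchi's theorem [2], so each candidate can be tested. □

### 3.2 A network that turns dials

Call a pair $(\alpha,f)\in(0,1)^2$ *admissible* if $\alpha$ is irrational and $f\notin\Gamma$, where $\Gamma=\mathbb Z+\alpha\mathbb Z$. For irrational $\alpha$, every rational $f\in(0,1)$ gives an admissible pair. Throughout Sections 3.2 and 3.3 the pair is assumed admissible.

We first describe the machine that the network will imitate. A *controller* has states $n+1,\dots,2n$ for some $n\ge1$, an initial state $q_0$, and $m\ge1$ transitions
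$$(q_s,\lambda_s,\mu_s,q'_s),\qquad s=1,\dots,m.$$
Here $q_s$ and $q'_s$ are states, and the *signal* $(\lambda_s,\mu_s)$ is either $(0,0)$ or an element of $\{-2,-1\}\times\{1,2\}$.

The controller operates 27 *dials*, indexed modulo 27. Their initial positions are
$$\varphi_1=1-f,\qquad \varphi_2=f,\qquad \varphi_3=\dots=\varphi_{27}=\tfrac12 .$$
In period $t$ the controller chooses a bit $b$ and a transition $s$ such that $q_s$ is the current state and
$$\lambda_s=\lfloor\varphi_t-b(1+\alpha)\rfloor,\qquad \mu_s=\lfloor\varphi_{t+1}+b(1+\alpha)\rfloor. \tag{1}$$
The state then becomes $q'_s$. If $b=1$, dial $t$ is *turned back* to $\{\varphi_t-\alpha\}$ and dial $t+1$ is *turned forward* to $\{\varphi_{t+1}+\alpha\}$. A *run* is an infinite sequence of such choices.

Let $k_i(t)$ be the net number of forward turns of dial $i$ before period $t$. Its position at the start of that period is
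$$\varphi_i(t)=\{\varphi_i(1)+k_i(t)\alpha\},$$
which never lies in $\Gamma$. We call a run *dense* if all 27 sequences $k_i(\cdot)$ are unbounded.

Given a controller, define a stationary network $G_\alpha$ of width 28 as follows.

**Nodes.** Each period has nodes $0,1,\dots,27$, all with demand zero. The root has supply $B=2n+28$.

**Inventory arcs.** Node 0 is joined to node 0 of the next period, node 1 to node 27, and node $j$ to node $j-1$ for $2\le j\le27$. An inventory arc entering node 0 has capacity $B$, one entering node 3 has capacity $2n+1$, and all others have capacity 1. Let $I_j(t)$ be the flow on the inventory arc entering node $j$ of period $t$.

The inventory arcs form 28 infinite paths that meet only at the root. The path starting with the arc into node $i$ is *strand* $i$. In period $t$, node $j\ge1$ lies on strand $j+t-1$, taken modulo 27 in $\{1,\dots,27\}$.

**Shipment arcs.** A *special arc* of capacity $1+\alpha$ leads from node 1 to node 2. Put $K=(2m+2)(2n+1)$. For each transition $s$ there is a *ring* of five arcs $0\to1\to2\to3\to4\to0$. Its arc leaving node $j$ has capacity $K^s+c_{s,j}$, where
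$$(c_{s,0},\dots,c_{s,4})=(0,\ \lambda_s,\ \lambda_s+\mu_s,\ \lambda_s+\mu_s+q_s,\ \lambda_s+\mu_s+q_s-q'_s).$$
We have $|c_{s,j}|\le2n+1$, so these capacities are positive integers. Saturating the whole ring adds $-\lambda_s,-\mu_s,-q_s,q'_s$ to the stock at nodes $1,2,3,4$, respectively.

Let $v(f)$ be the first decision
$$I_0=B-q_0-\tfrac{27}{2},\quad I_1=1-f,\quad I_2=f,\quad I_3=q_0+\tfrac12,\quad I_4=\dots=I_{27}=\tfrac12 .$$
A feasible flow is *pure* if its first decision is $v(f)$ and every shipment arc is empty or saturated.

**Lemma 3.2** *Every extreme point of $G_\alpha$ with first decision $v(f)$ is pure.*

**Proof:** Suppose inductively that no shipment arc before period $t$ is free. Along each strand, up to the arc entering period $t$, the flow then changes only by elements of $\Gamma$. No coordinate of $v(f)$ lies in $\Gamma$, so these inventory flows are not integers. Their bounds are integers, so the arcs are free.

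Any two nodes of period $t$ are therefore joined by a free path through the root. A free shipment arc in period $t$ would close a free cycle, contrary to Theorem 2.1(a). □

The next proof uses the separation of scales familiar from subset sum reductions.

**Lemma 3.3** *Pure flows correspond bijectively to runs. If $q(t)$ is the state at the start of period $t$, the corresponding flow satisfies*
$$I_3(t)=q(t)+\varphi_{t+2}(t),\qquad I_j(t)=\varphi_{j+t-1}(t)\quad(j\ne0,3). \tag{2}$$

**Proof:** Equation (2) holds for $t=1$. Consider a pure flow that satisfies it in period $t$. Let $b$ indicate whether the special arc is saturated in that period, and let $\varepsilon_{s,j}$ do the same for the arc of ring $s$ leaving node $j$.

For $j=1,\dots,4$, flow balance at node $j$ gives
$$\Big|\sum_{s=1}^mK^s(\varepsilon_{s,j-1}-\varepsilon_{s,j})\Big|\le 2m(2n+1)+(2n+1)+2<K.$$
The three terms in the middle bound the offsets $c_{s,j}$, the change in inventory, and the flow on the special arc. The sum on the left is a multiple of $K$, so it is zero. Reduction modulo successive powers of $K$ shows that all its coefficients vanish. Thus every ring is entirely empty or entirely saturated.

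Let $Z$ be the set of saturated rings. The inventory arc leaving node 3 has capacity 1 and carries
$$q(t)+\varphi_{t+2}(t)-\sum_{s\in Z}q_s .$$
Hence $\sum_{s\in Z}q_s=q(t)$. Since all states lie in $\{n+1,\dots,2n\}$, the set $Z$ consists of one transition $s$, with $q_s=q(t)$.

The inventory arcs leaving nodes 1 and 2 have capacity 1 and carry the noninteger amounts
$$\varphi_t(t)-b(1+\alpha)-\lambda_s\qquad\text{and}\qquad\varphi_{t+1}(t)+b(1+\alpha)-\mu_s .$$
Their bounds are therefore equivalent to (1). The inventory arc leaving node 4 carries $q'_s+\varphi_{t+3}(t)$ and enters node 3. So $(b,s)$ is a permitted choice, and (2) holds in period $t+1$.

Conversely, given a run, saturate the chosen ring in each period, and saturate the special arc when $b=1$. Leave the other shipment arcs empty. Define the inventories by (2) and by $I_0(t)=B-\sum_{j\ge1}I_j(t)$, which lies in $(0,B)$. The computations above verify the other bounds and the balance at nodes $1,\dots,27$. Balance at node 0 follows because the total inventory is constant. □

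**Lemma 3.4** *A pure flow is an extreme point if and only if its run is dense.*

**Proof:** Let $\rho_i$ be the infimum of the slack along strand $i$. A perturbation vanishes on all shipment arcs, so it has a constant value $y_i$ along each strand. The only remaining constraints are $|y_i|\le\rho_i$ and $\sum_iy_i=0$. Thus the flow is extreme if and only if at most one $\rho_i$ is positive.

The flows on strand 0 lie in $\frac12+\mathbb Z$, so $\rho_0\ge\frac12$.

For $i\ge1$, the arc of strand $i$ entering period $t$ has slack at least $\|\varphi_i(t)\|$, with equality unless it enters node 3. In that case dial $i$ is not turned in period $t$, and the next arc has slack exactly $\|\varphi_i(t)\|$. Therefore
$$\rho_i=\inf_t\|\varphi_i(1)+k_i(t)\alpha\|.$$
The values of $k_i(\cdot)$ form an interval of integers. If the interval is finite, then $\rho_i>0$ because $\varphi_i(1)\notin\Gamma$. If it is infinite, then $\rho_i=0$ because both half-orbits of an irrational rotation are dense. □

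### 3.3 Counting without equality tests

We next show what a controller can compute. Identify dial positions with points of the circle $\mathbb R/\mathbb Z$, and put $W=[1-\alpha,1)$. Define a binary sequence $\beta=\beta(\alpha,f)$ by setting $\beta_i=1$ exactly when $\{f+i\alpha\}\in W$, for $i\ge0$. Then
$$\sum_{i<N}\beta_i=\lfloor f+N\alpha\rfloor\qquad(N\ge1). \tag{3}$$

A *program* is a finite list of instructions acting on two counters, both initially zero. An instruction may increment a counter, test a counter for zero and decrement it if positive, branch nondeterministically, branch on the next input bit, or halt.

**Lemma 3.5** *From any program one can compute a controller, independent of $\alpha$ and $f$, with the following properties for every admissible pair.*

*(a) Its runs correspond to the infinite computations of the program on input $\beta(\alpha,f)$.*

*(b) If a computation reads only finitely many input bits, its run is not dense.*

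*(c) If a computation reads infinitely many input bits and both counters are unbounded, its run is dense.*

**Proof:** *Basic operations.* The controller keeps $t$ modulo 27 in its state. It can prescribe $b$, since the signal is $(0,0)$ exactly when $b=0$.

Call dials $2,5,\dots,26$ the *working dials*. To turn working dial $j$ forward, the controller waits with $b=0$ until $t\equiv j-1$, and then requires $b=1$. To turn it back, it waits until $t\equiv j$ instead. As a side effect, dial $j-1$ is only ever turned back and dial $j+1$ is only ever turned forward.

A forward turn has $\mu_s=2$ exactly when the dial was in $W$. By turning a working dial forward and then back, the controller can therefore *read* whether it lies in $W$. To obtain the next input bit, it reads dial 2 and then turns it forward.

*Pairs of dials.* Group the other eight working dials into four pairs. Turning a pair means turning both its dials in the same direction. A pair with positions $(y,z)$ has *offset* $\delta=\{z-y\}$. It is *marked* if $y\in W$ and $z\notin W$, that is, if $y$ belongs to
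$$J_\delta=W\setminus(W-\delta).$$
The controller can test this by reading both dials.

If $\delta\ne0$, then $W$ and $W-\delta$ are distinct half-open arcs of equal length, so $J_\delta$ contains an interval. We may then define the *value* of the pair as the least $V\ge0$ with $y-V\alpha\in J_\delta$. The value is zero exactly when the pair is marked. A backward turn reduces a positive value by one. A forward turn increases the value by one, unless it leaves the pair marked.

To *reset* a pair, turn its second dial forward once and then turn the pair back until it is marked. After $e\ge1$ resets its offset is $\{e\alpha\}\ne0$, so every reset terminates.

Fix $V\ge0$ and suppose that
$$0<\delta<\min_{1\le i\le V+1}\|i\alpha\|. \tag{4}$$
Then $J_\delta=[1-\delta,1)$, and a marked pair is unmarked after each of the next $V+1$ forward turns. Successive resets eventually produce an offset satisfying (4), because every tail of the sequence $\{e\alpha\}$ is dense.

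*Counters.* Each counter is assigned two pairs. One of them is *active*, and its value is the value of the counter. The controller remembers which pair is active, and resets the active pairs at the start. Zero tests and decrements are performed directly on the active pair.

Suppose that a counter has value $V$, active pair $P$ and other pair $P'$. It is incremented as follows.

1. Reset $P'$.
2. Turn $P'$ forward. If $P'$ is now marked, go to step 4.
3. If $P$ is marked, make $P'$ active and stop. Otherwise turn $P$ back and go to step 2.
4. Turn $P'$ back once. Then, as long as $P'$ is unmarked, turn $P'$ back and $P$ forward. Go to step 1.

At the $i$th visit to step 3 after a reset, $P'$ has value $i$ and $P$ has value $V-i+1$. So if the procedure stops, the new active value is $V+1$. If instead the $i$th forward turn leads to step 4, then $P$ has been turned back $i-1$ times. Step 4 turns it forward exactly $i-1$ times and so restores it. The procedure stops at the latest when the offset of $P'$ satisfies (4).

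Every instruction other than halting is thus carried out in finitely many periods, using finite control only. A nondeterministic branch takes one period with $b=0$. Halting is represented by a state without transitions. This proves (a).

*Density.* If only finitely many input bits are read, $k_2(\cdot)$ is bounded. This proves (b).

Under the hypotheses of (c), $k_2(\cdot)$ is unbounded. An increment that produces the value $V\ge2$ moves both dials of the receiving pair through $V$ net forward turns. The preceding increment of the same counter produced a value of at least $V-1$, and was received by the other pair. Since both counters are unbounded, $k_j(\cdot)$ is unbounded for all eight counter dials.

Finally, every working dial is read infinitely often. Each of its two neighbours is therefore turned infinitely often, always in the same direction. This accounts for all 27 dials. □

### 3.4 Every effectively analytic set occurs

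We can now prove the main result.

**Theorem 3.6** *Let $S\subseteq(0,1)^2$ be $\Sigma^1_1$. There is a family of stationary networks $G_\alpha$, $0<\alpha<1$, of width 28, in which one arc per period has capacity $1+\alpha$ and all other data are integers independent of $\alpha$, together with an injective rational affine map $v:\mathbb R\to\mathbb R^{28}$, such that*
$$v(f)\in E(G_\alpha)\iff(\alpha,f)\in S$$
*for every admissible pair $(\alpha,f)$.*

**Proof:** Let $S'$ be the set of binary sequences that satisfy (3) for some pair in $S$. This set is $\Sigma^1_1$.

For admissible $(\alpha,f)$, no other pair satisfies (3) with the sequence $\beta(\alpha,f)$. Indeed, dividing (3) by $N$ and letting $N\to\infty$ determines $\alpha$. If $f'\ne f$, density of the rotation gives an $N$ for which an integer lies strictly between $f+N\alpha$ and $f'+N\alpha$. Hence $\beta(\alpha,f)\in S'$ if and only if $(\alpha,f)\in S$.

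Take the predicate $R$ given by (A2) for $S'$. Consider a register machine that works in stages $N=1,2,\dots$ and stores $N$ in a register. In stage $N$ it reads $\beta_{N-1}$. It then chooses $\gamma_{N-1}$ in a loop which, on each pass, nondeterministically either adds one or exits. Finally it evaluates $R(\beta|N,\gamma|N)$, and halts if the predicate is false.

Minsky's encoding [10, Chapter 14] simulates finitely many registers by two counters. Between simulated instructions, the first counter holds a product of prime powers whose exponents are the register contents, and the second is zero. Input branches and nondeterministic branches are unaffected by the encoding. At the end of stage $N$ the first counter is at least $N$. At that point we let the program transfer its contents to the second counter and back.

An infinite computation of this program is of one of two kinds. It may remain forever in one choice loop, in which case it reads finitely many bits. Otherwise it completes all stages, reads infinitely many bits, and makes both counters unbounded. A computation of the second kind exists if and only if $\beta\in S'$.

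By Lemma 3.5, the associated controller has a dense run if and only if $(\alpha,f)\in S$. By Lemmas 3.2–3.4, it has a dense run if and only if $v(f)\in E(G_\alpha)$. □

By Proposition 3.1(a), the class $\Sigma^1_1$ in this theorem cannot be enlarged: on admissible pairs, these are exactly the relations that can occur.

**Corollary 3.7** *There is a single family $G_\alpha$ as in Theorem 3.6 with the following properties.*

*(a) For every rational $\alpha\in(0,1)$, the set $E(G_\alpha)$ is finite and computable from $\alpha$.*

*(b) For every irrational $\alpha\in(0,1)$, the set $E(G_\alpha)$ is not Borel.*

*(c) For $1+\alpha=\sqrt2$, the rational vectors in $E(G_\alpha)$ form a $\Sigma^1_1$-complete set.*

**Proof:** Coding trees by continued fractions, (A3) gives a non-Borel $\Sigma^1_1$ set $S_1$ of irrationals in $(0,1)$. Let $X\subseteq\mathbb N$ be $\Sigma^1_1$-complete. Put
$$S_0=S_1\cup\{1/(i+2):i\in X\},$$
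and apply Theorem 3.6 to $S=(0,1)\times S_0$.

Part (a) is Proposition 3.1(b). For irrational $\alpha$, the set $(0,1)\cap v^{-1}(E(G_\alpha))$ differs from $S_1$ in only countably many points. It is therefore not Borel, and (b) follows by continuity of $v$. Also, $i\in X$ if and only if $v(1/(i+2))\in E(G_\alpha)$. Together with Proposition 3.1(a) and the computability of $\sqrt2$, this gives (c). □

### 3.5 Discounted concave costs

The construction also applies to optimization. Fix the first decision of $G_\alpha$ to be $v(1/2)$. On each shipment arc $a$ of period $t$, charge the discounted concave cost
$$2^{-t}\,x(a)\big(u(a)-x(a)\big).$$
The problem is feasible, since one can ship $q_0$ units from node 3 to node 4 in every period. The total cost is continuous, so its minimum is attained.

**Corollary 3.8** *For the networks of Section 3.2 with these costs, it is decidable whether the minimum is zero when $\alpha$ is rational. It is undecidable when $1+\alpha=\sqrt2$.*

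**Proof:** A flow has cost zero exactly when every shipment arc is empty or saturated. For rational $\alpha$, such flows use inventory vectors from a known finite set. The question is then whether a finite directed graph has an infinite walk from a given node.

For $1+\alpha=\sqrt2$, Lemmas 3.3 and 3.5(a) show that the network built from a program has a flow of cost zero if and only if the program has an infinite computation. This is undecidable already for deterministic two-counter programs without input [10]. □

## 4 An Application to Capacitated Lot-Sizing

When the data may vary over time, one inventory and one scalar decision are enough. An instance of the lot-sizing problem in [14, Section 4] has demands $d_t\ge0$ and finite positive capacities $\bar p_t$ and $\bar I_t$. A *plan* satisfies $I_0=0$ and
$$I_t=I_{t-1}+p_t-d_t,\qquad 0\le p_t\le\bar p_t,\qquad 0\le I_t\le\bar I_t\qquad(t\ge1).$$
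In the network of [14], the inventories flow along one infinite path, and each $p_t$ arrives along an infinite path of its own with constant capacity $\bar p_t$.

Let $E$ be the set of values of $p_1$ in extreme plans. For integer data, $E$ is a finite set of integers. We now allow real data. Call a period *all-or-nothing* if $p_t\in\{0,\bar p_t\}$.

**Lemma 4.1** *Let $0<f<\bar p_1$. Then $f\in E$ if and only if some plan with $p_1=f$ satisfies one of the following conditions.*

*(i) For some $T$, periods $2,\dots,T$ are all-or-nothing and $I_T\in\{0,\bar I_T\}$.*

*(ii) All periods after the first are all-or-nothing, and the inventory slacks have infimum zero.*

*A plan satisfying (ii) is itself extreme.*

**Proof:** Take an extreme plan with $p_1=f$. Let $T$ be the first period whose inventory is at a bound, with $T=\infty$ if there is none. If $p_t$ were free for some $2\le t\le T$, shifting production between periods 1 and $t$ would give a nonzero perturbation. If $T=\infty$ and the inventory slacks were bounded away from zero, a common change in $p_1$ and all inventories would give one. So (i) or (ii) holds.

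Conversely, under (i), the plans with the given values of $p_2,\dots,p_T$ and $I_T$ form a nonempty compact face on which $p_1=f$. This face has an extreme point by the Krein–Milman theorem. Under (ii), a perturbation changes $p_1$ and all inventories by the same amount, and that amount must be zero. □

For a binary word $\sigma=\sigma_1\cdots\sigma_n$, put $\langle\sigma\rangle=\sum_i\sigma_i2^{i-1}$. We build instances in *rounds*. Round 0 is period 1, with $d_1=0$ and $\bar p_1=\bar I_1=1$. In round $n\ge1$, every inventory capacity equals $L=2^n$, and the round has two parts.

- It begins with a *branching period*, with demand 0 and production capacity $L/2$.
- It continues with finitely many *probes*. A probe $(\tau,a)$, where $\tau\in\{0,1\}^n$ and $0<a<1$, consists of two periods with production capacity $L$. Their demands are $\langle\tau\rangle+a$ and $L-\langle\tau\rangle-a$.

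**Lemma 4.2** *Suppose that round $n_0$ ends with inventory $\langle\sigma\rangle+f>0$, where $\sigma\in\{0,1\}^{n_0}$ and $0\le f<1$, and that all later periods are all-or-nothing. Extend $\sigma$ to an infinite word $\xi$ by recording whether production takes place in each later branching period. In every round $n>n_0$ the following hold.*

*(a) After the branching period and after each probe, the inventory is $\langle\xi|n\rangle+f$. Its slack is at least $\min\{\langle\sigma\rangle+f,\,1-f\}$.*

*(b) In the middle of a probe $(\tau,a)$, the inventory is congruent to $f-a$ modulo 1. Its slack is $|f-a|$ if $\tau=\xi|n$, and at least $\|f\|+\|a\|$ otherwise.*

*Moreover, every extension $\xi$ of $\sigma$ arises from such a continuation.*

**Proof:** The branching period adds $\xi_n2^{n-1}$ to the inventory. During a probe, production is a multiple of $L$ and total demand is $L$. The inventory before the probe lies in $(0,L)$, so it is restored afterwards. This proves (a).

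In the middle of a probe, the inventory lies in $[0,L]$ and is congruent to $\langle\xi|n\rangle+f-\langle\tau\rangle-a$ modulo $L$. Its slack is the distance between $\langle\xi|n\rangle+f$ and $\langle\tau\rangle+a$ on the circle $\mathbb R/L\mathbb Z$. If $\tau=\xi|n$, this distance is $|f-a|$, because $L\ge2$. Otherwise each closed arc between the two points contains an integer. This proves (b).

Either choice is feasible in a branching period. In a probe period it is feasible to produce $L$ when the inventory is below the demand, and nothing otherwise. This proves the last claim. □

**Theorem 4.3** *Let $\{0,1\}\subseteq S\subseteq[0,1]$. Then $S=E$ for some lot-sizing instance if and only if $S$ is analytic. The instance can be chosen with real demands and with all capacities powers of two.*

**Proof:** The set $E$ is analytic by the argument of Proposition 3.1(a).

For the converse, use an instance built in rounds. The faces $p_1=0$ and $p_1=1$ are nonempty, since later production can match demand. So $0,1\in E$. For an infinite binary word $\xi$, let
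$$A(\xi)=\{a:(\tau,a)\text{ is a probe for some prefix }\tau\text{ of }\xi\}.$$
Lemmas 4.1 and 4.2, with $n_0=0$, give
$$E\cap(0,1)=(0,1)\cap\bigcup_\xi\overline{A(\xi)}. \tag{5}$$

If $S=\{0,1\}$, use no probes. Otherwise, note that the binary sequences with infinitely many ones form a space homeomorphic to $\mathbb N^{\mathbb N}$. By (A1), some continuous map $g$ takes this space onto $S\cap(0,1)$. For each finite word $\tau$ ending in 1, use the probe $(\tau,g(\tau111\cdots))$.

If $\xi$ has finitely many ones, $A(\xi)$ is a finite subset of $S\cap(0,1)$. If it has infinitely many, $A(\xi)$ is the range of a sequence in $S\cap(0,1)$ that converges to $g(\xi)$. The union in (5) is therefore exactly $S\cap(0,1)$. □

The same instances limit how far the non-vanishing support assumption can be weakened. Give the set of instances with rational data the product topology, with each demand and capacity ranging over a discrete set. Consider two classes of such instances:

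- $\mathcal B$, those in which no extreme plan has a free double ray;
- $\mathcal D$, those in which an extreme plan is determined among extreme plans by its sets of empty and saturated arcs.

These properties are the conclusions of Theorems 3.14 and 3.15 of [14]. We have $\mathcal B\subseteq\mathcal D$. Indeed, the difference of two distinct plans with the same empty and saturated arcs is supported on free arcs, and by flow balance its support contains a double ray.

**Theorem 4.4** *No analytic class $\mathcal C$ of rational lot-sizing instances satisfies $\mathcal B\subseteq\mathcal C\subseteq\mathcal D$. In particular, no Borel condition on the data is necessary and sufficient for either property.*

**Proof:** Let $T$ be a tree as in (A3). For every nonempty $(s_1,\dots,s_k)\in T$, put $\tau=0^{s_1}1\cdots0^{s_k}1$ and use the two probes
$$\Big(\tau,\ \frac13-\frac1{k+3}\Big)\qquad\text{and}\qquad\Big(\tau,\ \frac23+\frac1{k+3}\Big).$$
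Order the probes of each round lexicographically. Each round depends on a finite part of $T$, so the instance depends continuously on $T$. Every probe has $\|a\|\ge1/12$ and $a\notin[1/3,2/3]$.

Suppose first that $T$ has an infinite branch, and let $\xi$ be its binary code. Take the plan of Lemma 4.2 that starts with $f=1/3$ and follows $\xi$. Raise $p_1$ and all inventories together until $f=2/3$. Each inventory is congruent modulo 1 to $f$ or to some $f-a$, so none is ever an integer during this change. All inventories therefore stay strictly within their bounds.

The initial and final plans have the same empty and saturated arcs. Both satisfy Lemma 4.1(ii), because $1/3$ and $2/3$ lie in $\overline{A(\xi)}$. Hence both are extreme, and the instance is not in $\mathcal D$.

Now suppose that $T$ has no infinite branch, and that an extreme plan has a free double ray. The slack along any free double ray of an extreme plan must have infimum zero. Since slack is constant along a production path, no such double ray contains two production paths. It therefore consists of the production path of some period $t_0$ and all inventory arcs from $t_0$ on. For the same reason, all periods after $t_0$ are all-or-nothing.

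Apply Lemma 4.2 from the end of any round after $t_0$. Only finitely many probes belong to prefixes of the resulting word $\xi$, since infinitely many would give a branch of $T$. Apart from finitely many periods, the inventory slacks are thus at least $\min\{\langle\sigma\rangle+f,\,1-f,\,1/12\}>0$. The remaining slacks on the double ray take finitely many values, all positive. This is a contradiction, so the instance is in $\mathcal B$.

The preimage of $\mathcal C$ under our continuous map is therefore the set of trees without an infinite branch. By (A3), $\mathcal C$ is not analytic. □

Finally, varying production capacities are essential in Theorem 4.3. Constant capacities, the tractable case of Florian and Klein [4], remain simpler over an infinite horizon.

**Proposition 4.5** *If $\bar p_t$ is constant for $t\ge2$, then $E$ is a Borel set.*

**Proof:** Condition (i) of Lemma 4.1 yields only countably many values of $f$. Let $X_f$ be the compact set of plans with $p_1=f$ and all later periods all-or-nothing. Describe such a plan by its cumulative numbers of batches. The termwise minimum and maximum of two such sequences again describe plans in $X_f$. By compactness, a nonempty $X_f$ contains one plan that minimizes all inventories simultaneously and one that maximizes them.

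Hence condition (ii) holds for some plan in $X_f$ if and only if, for every $k\ge1$, there are a period $t$ and a plan in $X_f$ whose inventory slack in period $t$ is at most $1/k$. For fixed $k$ and $t$, this last condition defines a compact set of values of $f$. So $E$ is Borel. □

## 5 Conclusions and Future Research

For stationary networks with rational data, the results of [14] reduce the extreme first decisions to a finite, computable list. With one irrational capacity per period, they can encode any effectively analytic relation on admissible pairs, which is the most their definition permits. In nonstationary lot-sizing, the exact range of validity of the free arc characterization is not a Borel class of instances.

Three questions remain open. We do not know the least width for which Corollary 3.7 holds. Our stationary construction prescribes the whole first decision, and we do not know whether the extreme values of a single arc can form a non-Borel set in a stationary network. Finally, we do not know whether the non-vanishing support assumption is decidable for stationary networks with algebraic data.

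## References

[1] S. Ahmed, Q. He, S. Li, and G.L. Nemhauser. On the computational complexity of minimum-concave-cost flow in a two-dimensional grid. arXiv:1602.08515, 2016.

[2] J.R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*, pages 1–11. Stanford University Press, 1962.

[3] W.P. Cross, H.E. Romeijn, and R.L. Smith. Approximating extreme points of infinite dimensional convex sets. *Mathematics of Operations Research*, 23:433–442, 1998.

[4] M. Florian and M. Klein. Deterministic production planning with concave costs and capacity constraints. *Management Science*, 18:12–20, 1971.

[5] A. Ghate and R.L. Smith. Characterizing extreme points as basic feasible solutions in infinite linear programs. *Operations Research Letters*, 37:7–10, 2009.

[6] D. Harel. Effective transformations on infinite trees, with applications to high undecidability, dominoes, and fairness. *Journal of the ACM*, 33:224–248, 1986.

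[7] J.E. Jayne and C.A. Rogers. The extremal structure of convex sets. *Journal of Functional Analysis*, 26:251–288, 1977.

[8] A.S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[9] J.S. Miller. Decidability and complexity results for timed automata and semi-linear hybrid automata. In *Hybrid Systems: Computation and Control*, Lecture Notes in Computer Science 1790. Springer, 2000.

[10] M.L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[11] Y.N. Moschovakis. *Descriptive Set Theory*, second edition. American Mathematical Society, 2009.

[12] J.B. Orlin. Minimum convex cost dynamic network flows. *Mathematics of Operations Research*, 9:190–207, 1984.

[13] J.B. Orlin. The complexity of dynamic/periodic languages and optimization problems. Sloan Working Paper 1679-85, MIT, 1985.

[14] H.E. Romeijn, D. Sharma, and R.L. Smith. Extreme point solutions for infinite network flow problems. Preprint, January 13, 2004. Published as "Extreme point characterizations for infinite network flow problems," *Networks*, 48:209–222, 2006. Statement numbers refer to the preprint.

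[15] C.T. Ryan, R.L. Smith, and M.A. Epelman. A simplex method for uncapacitated pure-supply infinite network flow problems. *SIAM Journal on Optimization*, 28:2022–2048, 2018.

[16] T.C. Sharkey and H.E. Romeijn. A simplex algorithm for minimum-cost network-flow problems in infinite networks. *Networks*, 52:14–31, 2008.

[17] J. Yu, J. Zhang, and M. Zhou. Submodular flows and extreme flows on measurable spaces. arXiv:2606.01684, 2026.
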